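# A Short Convergence Proof for the Lagrange–SQP–Newton Method in the Control of a Phase Field Equation

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the theorem of Heinkenschloss and Tröltzsch on the local quadratic convergence of the Lagrange–SQP–Newton method for the distributed control of a phase field system with cubic nonlinearity in two or three space dimensions. As they do, we assume a positive control cost and a Hessian of the Lagrangian that is coercive on the solutions of the homogeneous linearized state equation. The proof consists of one comparison of objective values in $L^2(Q)$ and one application of the heat equation to the adjoint temperature. It needs neither perturbed quadratic problems nor a Newton theorem for generalized equations. For targets in $L^q(Q)$, $2\le q<\infty$, it bounds the errors of states and adjoints in $W_q^{2,1}(Q)$ and the error of the control in $L^\infty(Q)$. The interval of admissible control values may be unbounded.

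**Key words** Lagrange–SQP–Newton method, quadratic convergence, phase field system, pointwise control constraints, two–norm discrepancy.

**AMS subject classifications** 49M37, 49K20

## 1 Introduction

This paper is concerned with the convergence of sequential quadratic programming (SQP) for a control problem from the theory of solidification. In $Q=\Omega\times(0,T)$ the temperature $u$ and the phase function $\varphi$ obey

$$
\begin{aligned}
u_t+\tfrac{\ell}{2}\varphi_t&=\kappa\Delta u+f,\\
\tau\varphi_t&=\xi^2\Delta\varphi+g(\varphi)+2u,
\end{aligned}\tag{1.1}
$$

together with

$$
\partial_nu=\partial_n\varphi=0\ \text{ on }\partial\Omega\times(0,T),\qquad u(0)=u_0,\quad\varphi(0)=\varphi_0 . \tag{1.2}
$$

Here $g$ is a cubic polynomial. The heat source $f$ is to be chosen from

$$
\mathcal F_{ad}=\{f\in L^2(Q)\mid f(x,t)\in F\text{ a.e.}\},
$$

where $F$ is an interval, so as to minimize

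$$
J(u,\varphi,f)=\frac12\int_Q\alpha(u-u_d)^2+\beta(\varphi-\varphi_d)^2+\gamma f^2\,dx\,dt. \tag{1.3}
$$

Heinkenschloss and Tröltzsch [6, Theorem 6.1] proved that the Lagrange–SQP–Newton method converges quadratically near a stationary point which satisfies a second order sufficient condition. Their theorem has three parts. The first treats controls in $L^2(Q)$. The second treats controls in $L^q(Q)$ for $q>2$ and bounded $F$. The third estimates the control error in $L^\infty(Q)$ for $q>(n+2)/2$ and bounded $F$, where $n$ is the space dimension. Their proof starts with Hölder estimates for the new iterate. It then regards the subproblem as a perturbation of the subproblem at the solution and develops a stability theory for such perturbations. Since the perturbation contains the new iterate, the stability estimate has to be applied twice.

The other established approach is Newton's method for generalized equations, which goes with Robinson's notion of strong regularity [11]. See [1] for the abstract Lagrange–Newton method and [7, 12, 13] for parabolic problems. There the main task is to prove Lipschitz stability of a perturbed optimality system in a strong norm, cf. [10]. Casas and Mateos have recently given proofs that do not quote an abstract Newton theorem. In [3] they treat the Lagrange–Newton method for a bilinear boundary control problem, and in [2] an SQP method that iterates on the control alone. The proof in [2] again uses a perturbed problem, whose stability is carried from $L^2$ to $L^\infty$ along a finite chain of exponents. The results of [2, 3, 12, 13] cover second order conditions that take active constraints into account. We keep the condition of [6].

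Our purpose is to prove all three parts of the theorem of [6] by one short argument. Under assumptions (A1)–(A4) below and the second order condition (3.6), we show that

$$
\begin{aligned}
&\|u_+-u_*\|_{W_q^{2,1}}+\|\varphi_+-\varphi_*\|_{W_q^{2,1}}+\|p_+-p_*\|_{W_q^{2,1}}+\|\psi_+-\psi_*\|_{W_q^{2,1}}+\|f_+-f_*\|_{L^\infty}\\
&\qquad\le C\big(\|\varphi_c-\varphi_*\|_{L^{3q}}+\|\psi_c-\psi_*\|_{L^{3q}}\big)^2
\end{aligned}\tag{1.4}
$$

whenever the bracket on the right is small. The functions $p,\psi$ are the adjoint variables, and the subscripts $c$, $+$, $*$ mark the current iterate, the new iterate and the stationary point. The estimate holds for every $q\in[2,\infty)$, whether or not $F$ is bounded.

Two observations account for the brevity of the proof.

First, we leave the linearization at the current iterate. The stationary point satisfies the optimality system of the subproblem up to a quadratic residual, and this residual does not contain the new iterate. Comparing the values of the subproblem at $f_+$ and at $f_*$ then gives the quadratic estimate in $L^2(Q)$ at once.

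Second, the control and the nonlinearity enter different equations of (1.1). The control is determined by $p$ alone, and the equation for $p$ is linear, so it carries no linearization error. Hence $p_+-p_*$ solves a heat equation whose right hand side has already been estimated in $W_2^{2,1}(Q)$. This yields the $L^\infty(Q)$ estimate for the control in a single step. No stability theory in $L^q(Q)$ is required.

The tools themselves are known. From [6] we take the treatment of $g$ by Hölder's inequality and the pointwise use of the projection formula. A comparison of objective values occurs in [6, Lemma 4.4], where the competitor is $f_c$ and the resulting exponent is $1/2$. Improving a weak–norm estimate through the regularity of the adjoint equation is also a familiar idea, see [2, 8, 10]. What we add is the arrangement just described, in particular the second observation. We quote only two results: maximal regularity for the scalar heat equation and the parabolic Sobolev imbedding.

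Section 2 collects the linear theory, and Section 3 states the optimality conditions. The subproblem is analyzed in Section 4, and the convergence theorem is proved in Section 5. The appendix contains the proof of the one result on linear systems that we need.

The following assumptions are in force in all sections.

**(A1)** $\Omega\subset\mathbb R^n$, $n\in\{2,3\}$, is a bounded domain of class $C^2$, and $0<T<\infty$.

**(A2)** The constants $\kappa,\xi,\ell,\tau,\alpha,\beta,\gamma$ are positive, $g(z)=az+bz^2-cz^3$ with $a,b,c\in L^\infty(Q)$, and $F\subset\mathbb R$ is a nonempty closed interval.

**(A3)** $u_0,\varphi_0\in W^2_\infty(\Omega)$ and $\partial_nu_0=\partial_n\varphi_0=0$.

**(A4)** An exponent $q\in[2,\infty)$ is fixed, and $u_d,\varphi_d\in L^q(Q)$.

We write $L^\nu=L^\nu(Q)$, with norm $\|\cdot\|_\nu$, and $W_\nu=W_\nu^{2,1}(Q)$ for the space of functions $z$ with $z,\nabla z,\nabla^2z,z_t\in L^\nu$. The norm of a tuple is the sum of the norms of its components, and $\langle\cdot,\cdot\rangle$ is the scalar product of $L^2$ or of $(L^2)^2$. We abbreviate

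$$
y=(u,\varphi),\qquad v=(y,f),\qquad\lambda=(p,\psi),\qquad V_q=(W_q)^2\times L^q,\qquad\Lambda_q=(W_q)^2 .
$$

The pair $y_0=(u_0,\varphi_0)$ is regarded as a function on $Q$ that is constant in time. The letter $C$ denotes constants that may depend on the data, on $q$ and on the stationary point, but never on the iterates.

## 2 Well–Posedness of the Linearized Equations

The two quoted results are the following. For (i) see [4, Theorem 8.2] or [9, Chapter IV, §9]. For (ii) see [9, Chapter II, Lemma 3.3].

**Theorem 2.1** *Let $\nu\in[2,\infty)$.*

(i) *For $\theta>0$ and $w\in L^\nu$, the problem $z_t-\theta\Delta z=w$, $\partial_nz=0$, $z(0)=0$ has exactly one solution $z\in W_\nu$, and $\|z\|_{W_\nu}\le C\|w\|_\nu$.*

(ii) *$W_\nu$ is continuously imbedded in $L^\rho$ if $\nu\le\rho\le\infty$ and $\frac1\nu-\frac1\rho<\frac2{n+2}$.*

Since $n\le3$, part (ii) gives

$$
W_\nu\subset L^{4\nu}\subset L^{3\nu}\quad(\nu\ge2),\qquad W_\nu\subset L^\infty\quad(\nu>5/2). \tag{2.1}
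$$

Let $Y_\nu$ consist of the pairs in $(W_\nu)^2$ with zero Neumann data that vanish at $t=0$. Let $Z_\nu$ consist of those with zero Neumann data that vanish at $t=T$. For a coefficient function $m$ put

$$
\begin{aligned}
A_my&=\big(u_t+\tfrac\ell2\varphi_t-\kappa\Delta u,\ \ \tau\varphi_t-\xi^2\Delta\varphi-2u-m\varphi\big),\\
A_m^\top\lambda&=\big(-p_t-\kappa\Delta p-2\psi,\ \ -\tau\psi_t-\tfrac\ell2p_t-\xi^2\Delta\psi-m\psi\big).
\end{aligned}\tag{2.2}
$$

If $m\in L^3$, integration by parts shows that

$$
\langle A_my,\lambda\rangle=\langle y,A_m^\top\lambda\rangle\qquad(y\in Y_2,\ \lambda\in Z_2). \tag{2.3}
$$

**Theorem 2.2** *Let $\nu\in[2,\infty)$ and $m\in L^{3\nu/2}$. Then $A_m:Y_\nu\to(L^\nu)^2$ and $A_m^\top:Z_\nu\to(L^\nu)^2$ are isomorphisms. Their inverses depend continuously on $m\in L^{3\nu/2}$ in the operator norm.*

**Proof:** See Section 6. □

This is also a regularity result. If $m\in L^{3\nu/2}$ and the right hand side lies in $(L^\nu)^2$, then by uniqueness the solution in $Y_2$ belongs to $Y_\nu$. The same holds for $Z_2$ and $Z_\nu$, and for Theorem 2.1(i).

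## 3 First and Second Order Optimality Conditions

The Lagrangian of the control problem is

$$
\mathcal L(v,\lambda)=J(v)-\langle A_0y-(f,g(\varphi)),\lambda\rangle .
$$

We fix a stationary point, that is, $y_*\in y_0+Y_2$, $f_*\in\mathcal F_{ad}$ and $\lambda_*\in Z_2$ such that

$$
A_0y_*=(f_*,g(\varphi_*)), \tag{3.1}
$$

$$
A_{m_*}^\top\lambda_*=\big(\alpha(u_*-u_d),\beta(\varphi_*-\varphi_d)\big),\qquad m_*=g'(\varphi_*), \tag{3.2}
$$

$$
\langle p_*+\gamma f_*,f-f_*\rangle\ge0\qquad\text{for all }f\in\mathcal F_{ad}. \tag{3.3}
$$

Inequality (3.3) says that $f_*$ is the $L^2$ projection of $-p_*/\gamma$ onto $\mathcal F_{ad}$. With the projection $P_F:\mathbb R\to F$, it therefore reads

$$
f_*=P_F(-p_*/\gamma)\quad\text{a.e. in }Q. \tag{3.4}
$$

For $m,k\in L^3$ we define a quadratic form on $L^2$ by

$$
H_{m,k}(w)=\int_Q\alpha\zeta_1^2+(\beta+k)\zeta_2^2+\gamma w^2\,dx\,dt,\qquad\zeta=(\zeta_1,\zeta_2)=A_m^{-1}(w,0)\in Y_2. \tag{3.5}
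$$

Put $k_*=\psi_*g''(\varphi_*)$. Then $H_{m_*,k_*}(w)$ is the value of $\mathcal L_{vv}(v_*,\lambda_*)$ at the solution $(\zeta,w)$ of the linearized state equation with homogeneous initial and boundary data. The second order sufficient condition [6, (3.11), (3.13)] requires a $\sigma>0$ with

$$
H_{m_*,k_*}(w)\ge\sigma\|w\|_2^2\qquad\text{for all }w\in L^2. \tag{3.6}
$$

**Lemma 3.1** *The stationary point satisfies $(v_*,\lambda_*)\in V_q\times\Lambda_q$.*

**Proof:** By (2.1) we have $\varphi_*,p_*\in L^8$. Thus $g(\varphi_*)\in L^{8/3}$, and $f_*\in L^8$ by (3.4). Theorem 2.2, applied to $y_*-y_0$ in (3.1), gives $y_*\in(W_{8/3})^2\subset(L^\infty)^2$. Hence $m_*$ is bounded and the right hand side of (3.2) lies in $(L^q)^2$, so that $\lambda_*\in\Lambda_q$. Now (3.4) gives $f_*\in L^q$, and (3.1) gives $y_*\in(W_q)^2$. □

## 4 The Lagrange–SQP–Newton Method

Let $(v_c,\lambda_c)$ be the current iterate, with components in $L^2$ and with $\varphi_c,\psi_c\in L^{3q}$. It need not satisfy any of the constraints. Set

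$$
m=g'(\varphi_c),\qquad k=\psi_cg''(\varphi_c),\qquad\delta=\|\varphi_c-\varphi_*\|_{3q}+\|\psi_c-\psi_*\|_{3q}.
$$

Then $m,k\in L^{3q/2}$. The method minimizes

$$
J_v(v_c)(v-v_c)+\tfrac12\mathcal L_{vv}(v_c,\lambda_c)[v-v_c,v-v_c]
$$

under the linearized constraints. Because $J$ is quadratic, this objective differs only by the constant $J(v_c)$ from that of the following subproblem:

$$
\text{Minimize}\quad J(v)+\frac12\int_Qk(\varphi-\varphi_c)^2\,dx\,dt \tag{4.1}
$$

subject to $f\in\mathcal F_{ad}$ and

$$
A_my=\big(f,\ g(\varphi_c)-m\varphi_c\big),\qquad y\in y_0+Y_2. \tag{4.2}
$$

Its adjoint equation is

$$
A_m^\top\lambda=\big(\alpha(u-u_d),\ \beta(\varphi-\varphi_d)+k(\varphi-\varphi_c)\big),\qquad\lambda\in Z_2. \tag{4.3}
$$

By Theorem 2.2, each $f\in L^2$ determines unique solutions $y(f)$ of (4.2) and $\lambda(f)=(p(f),\psi(f))$ of (4.3). Let $j(f)$ be the value of (4.1) at $(y(f),f)$. The new control $f_+$ minimizes $j$ over $\mathcal F_{ad}$, and $y_+=y(f_+)$, $\lambda_+=\lambda(f_+)$.

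**Lemma 4.1** *For all $f,w\in L^2$,*

$$
j(f+w)=j(f)+\langle p(f)+\gamma f,w\rangle+\tfrac12H_{m,k}(w). \tag{4.4}
$$

**Proof:** We have $y(f+w)=y(f)+\zeta$ with $\zeta=A_m^{-1}(w,0)$. Expand (4.1). The quadratic terms are $\frac12H_{m,k}(w)$. By (4.3) and (2.3), the linear terms are

$$
\langle A_m^\top\lambda(f),\zeta\rangle+\gamma\langle f,w\rangle=\langle\lambda(f),(w,0)\rangle+\gamma\langle f,w\rangle=\langle p(f)+\gamma f,w\rangle.\qquad\square
$$

**Lemma 4.2** *Suppose that (3.6) holds. There are $\epsilon\in(0,1]$ and $C>0$ such that $\delta\le\epsilon$ implies*

$$
H_{m,k}(w)\ge\tfrac\sigma2\|w\|_2^2\qquad\text{for all }w\in L^2, \tag{4.5}
$$

*and, for $\nu\in\{2,q\}$ and all $f\in L^\nu$,*

$$
\|y(f)-y_*\|_{W_\nu}+\|\lambda(f)-\lambda_*\|_{W_\nu}\le C\big(\|f-f_*\|_\nu+\delta^2\big). \tag{4.6}
$$

**Proof:** Put $d=\varphi_c-\varphi_*$ and $e=\psi_c-\psi_*$, and let $\delta\le1$. By Lemma 3.1 and (2.1), the functions $\varphi_*,\psi_*,g''(\varphi_c)$ are bounded in $L^{3q}$ independently of the iterate. The identities

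$$
m-m_*=g''(\varphi_c)d+3cd^2,\qquad k-k_*=g''(\varphi_c)e-6c\psi_*d
$$

show that $\|m-m_*\|_{3q/2}+\|k-k_*\|_{3q/2}\le C\delta$.

By Theorem 2.2, as $\delta\to0$ the inverses of $A_m$ and $A_m^\top$ converge in norm to those of $A_{m_*}$ and $A_{m_*}^\top$, both for $\nu=2$ and for $\nu=q$. In particular they are uniformly bounded for small $\delta$. Since $W_2\subset L^3$ and $k\to k_*$ in $L^3$, Hölder's inequality in (3.5) also shows that $H_{m,k}\to H_{m_*,k_*}$ uniformly on the unit ball of $L^2$. This gives (4.5) for small $\epsilon$.

Now let $\eta=y(f)-y_*\in Y_2$ and $\mu=\lambda(f)-\lambda_*\in Z_2$. Subtracting (3.1) from (4.2) and (3.2) from (4.3), we obtain

$$
A_m\eta=(f-f_*,\ r),\qquad A_m^\top\mu=\big(\alpha\eta_1,\ (\beta+k)\eta_2+s\big), \tag{4.7}
$$

with the residuals

$$
\begin{aligned}
r&=g(\varphi_c)-g(\varphi_*)-md=-\big(\tfrac12g''(\varphi_c)+cd\big)d^2,\\
s&=(m-m_*)\psi_*-kd=3c\psi_*d^2-g''(\varphi_c)\,d\,e .
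\end{aligned}
$$

Apart from bounded coefficients, each term on the right is a product of three factors that are bounded in $L^{3q}$, and two of these factors are $d$ or $e$. Hence $\|r\|_q+\|s\|_q\le C\delta^2$. The first equation of (4.7) now gives

$$
\|\eta\|_{W_\nu}\le C\big(\|f-f_*\|_\nu+\delta^2\big).
$$

Since $\|k\eta_2\|_\nu\le\|k\|_{3\nu/2}\|\eta_2\|_{3\nu}\le C\|\eta\|_{W_\nu}$, the second equation gives the same bound for $\|\mu\|_{W_\nu}$. □

## 5 Local Convergence of the SQP Method

We can now prove (1.4).

**Theorem 5.1** *Assume* (A1)–(A4), *and let $(v_*,\lambda_*)$ satisfy (3.1)–(3.3) and (3.6). There are $\epsilon,C>0$ with the following property. If*

$$
\delta=\|\varphi_c-\varphi_*\|_{3q}+\|\psi_c-\psi_*\|_{3q}\le\epsilon,
$$

*then the subproblem has a unique solution $v_+$ with a unique adjoint $\lambda_+$. Moreover, $(v_+,\lambda_+)\in V_q\times\Lambda_q$ and*

$$
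\|y_+-y_*\|_{W_q}+\|\lambda_+-\lambda_*\|_{W_q}+\|f_+-f_*\|_\infty\le C\delta^2. \tag{5.1}
$$

**Proof:** Take $\epsilon$ from Lemma 4.2.

(i) *The estimate in $L^2$.* By (4.4) and (4.5), $j$ is a continuous, uniformly convex quadratic functional. It therefore has exactly one minimizer $f_+$ on the nonempty closed convex set $\mathcal F_{ad}$. By (4.4) its gradient there is $p_++\gamma f_+$, so as in (3.4)

$$
f_+=P_F(-p_+/\gamma)\quad\text{a.e. in }Q. \tag{5.2}
$$

Put $h=f_+-f_*$. Since $f_*$ is admissible, (4.4) gives

$$
0\ge j(f_+)-j(f_*)=\langle p_*+\gamma f_*,h\rangle+\langle p(f_*)-p_*,h\rangle+\tfrac12H_{m,k}(h).
$$

The first term on the right is nonnegative by (3.3). The second is at least $-C\delta^2\|h\|_2$, by (4.6) with $f=f_*$. The third is at least $\frac\sigma4\|h\|_2^2$. Thus $\|h\|_2\le C\delta^2$, and (4.6) with $\nu=2$ yields

$$
\|y_+-y_*\|_{W_2}+\|\lambda_+-\lambda_*\|_{W_2}\le C\delta^2. \tag{5.3}
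$$

(ii) *The estimate in $L^\infty$.* The first component of the adjoint equation in (4.7) contains no residual. For $z=p_+-p_*$ it reads

$$
-z_t-\kappa\Delta z=2(\psi_+-\psi_*)+\alpha(u_+-u_*),\qquad\partial_nz=0,\quad z(T)=0. \tag{5.4}
$$

By (5.3) and $W_2\subset L^6$, the right hand side has $L^6$ norm at most $C\delta^2$. Theorem 2.1(i), with time reversed, and the imbedding $W_6\subset L^\infty$ give $\|z\|_\infty\le C\delta^2$. As $P_F$ is nonexpansive, (3.4) and (5.2) imply

$$
\|h\|_\infty\le\gamma^{-1}\|z\|_\infty\le C\delta^2 .
$$

(iii) *The estimate in $W_q$.* We now have $f_+=f_*+h\in L^q$ and $\|h\|_q\le C\delta^2$. Estimate (4.6) with $\nu=q$ completes the proof of (5.1), and Lemma 3.1 shows that $(v_+,\lambda_+)\in V_q\times\Lambda_q$. □

The theorem of [6] follows immediately.

**Corollary 5.2** *Under the assumptions of Theorem 5.1, write*

$$
E(v,\lambda)=\|v-v_*\|_{V_q}+\|\lambda-\lambda_*\|_{\Lambda_q}.
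$$

*There are $\epsilon_0,C>0$ such that $E(v_c,\lambda_c)\le\epsilon_0$ implies that the new iterate is well defined and*

$$
E(v_+,\lambda_+)+\|f_+-f_*\|_\infty\le C\,E(v_c,\lambda_c)^2. \tag{5.5}
$$

*From any starting point with $E\le\epsilon_0$, all iterates are well defined and converge quadratically to $(v_*,\lambda_*)$ in $V_q\times\Lambda_q$. The control errors tend to zero in $L^\infty$ according to (5.5).*

**Proof:** By (2.1) we have $\delta\le C\,E(v_c,\lambda_c)$, and also $\|f_+-f_*\|_q\le C\|f_+-f_*\|_\infty$. So (5.1) gives (5.5) for small $\epsilon_0$. Decrease $\epsilon_0$ until $C\epsilon_0\le\frac12$ holds for the constant in (5.5). Then each step at least halves $E$, and induction gives the remaining assertions. □

For $q=2$, estimate (5.5) contains part (i) of [6, Theorem 6.1]. For $q>2$ it contains parts (ii) and (iii). The boundedness of $F$ assumed in (ii) and (iii), and the condition $q>(n+2)/2$ in (iii), are not needed. Note that (5.5) bounds the difference $f_+-f_*$. For unbounded $F$ it does not assert that $f_*$ itself is bounded.

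## 6 Appendix

It remains to prove Theorem 2.2. We use the classical method of solving a Volterra equation on successive short time intervals.

**Proof of Theorem 2.2:** (i) *The principal part.* Write $A_m=D-R_m$ with

$$
Dy=\big(u_t+\tfrac\ell2\varphi_t-\kappa\Delta u,\ \tau\varphi_t-\xi^2\Delta\varphi\big),\qquad R_my=(0,\,2u+m\varphi).
$$

To solve $Dy=w$, apply Theorem 2.1(i) first to $\varphi$ and then to $u$. This shows that $D:Y_\nu\to(L^\nu)^2$ is an isomorphism. Its inverse is causal: if $w=0$ for $t<t_0$, then $D^{-1}w=0$ for $t<t_0$. This follows by testing the second equation with $\varphi$, and then the first with $u$, on $\Omega\times(0,t_0)$.

(ii) *The lower order terms.* The operator $K=R_mD^{-1}$ on $(L^\nu)^2$ is causal as well, and $A_m=(\mathrm{Id}-K)D$. For every interval $I\subset(0,T)$, Hölder's inequality and $W_\nu\subset L^{3\nu}$ give

$$
\|Kw\|_{L^\nu(\Omega\times I)}\le C\,\big\|\,2+|m|\,\big\|_{L^{3\nu/2}(\Omega\times I)}\,\|w\|_\nu,
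$$

with $C$ independent of $I$. Divide $(0,T)$ into consecutive intervals $I_1,\dots,I_N$ so short that the factor in front of $\|w\|_\nu$ is at most $\frac12$ on each of them. Decompose $(L^\nu)^2$ into the direct sum of the spaces $L^\nu(\Omega\times I_i)^2$. By causality $K$ is block lower triangular, and its diagonal blocks have norm at most $\frac12$. Thus $\mathrm{Id}-K$ is block triangular with invertible diagonal blocks. It is therefore invertible, and so is $A_m$.

(iii) *The adjoint operator.* The substitution $t\mapsto T-t$ maps $Z_\nu$ onto $Y_\nu$ and turns $A_m^\top\lambda$ into

$$
\big(p_t-\kappa\Delta p,\ \tau\psi_t+\tfrac\ell2p_t-\xi^2\Delta\psi\big)-\big(2\psi,\ m(\cdot,T-\cdot)\psi\big).
$$

The principal part is inverted by solving first for $p$ and then for $\psi$. Steps (i) and (ii) then apply without further change.

(iv) *Dependence on $m$.* By Hölder's inequality and (2.1), both $A_m-A_{\tilde m}$ and $A_m^\top-A_{\tilde m}^\top$ have norm at most $C\|m-\tilde m\|_{3\nu/2}$. Since inversion is continuous on the set of isomorphisms between two Banach spaces, the last assertion follows. □
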